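# Inertial projection and contraction algorithms for variational inequalities without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial projection and contraction algorithm of Dong, Cho, Zhong and Rassias when a variational inequality with a monotone $L$-Lipschitz mapping $f$ on a Hilbert space has no solution. The step size satisfies $\tau L<1$, the inertial parameters tend from below to some $\alpha<1$, and the relaxation factor satisfies $\gamma<\gamma^*=2(1-\alpha)^2/(1-\alpha+2\alpha^2)$. Let $v$ be the vector of least norm in the closure of the range of $\tau f+N_C$. We prove that weighted averages of the search directions converge strongly to $v$. If $v\ne0$, the iterates $x^k$ escape at linear speed in the direction $-v$, which certifies unsolvability. If $f$ is affine or there is no constraint, and $\gamma(1+\tau^2L^2)<\gamma^*$, then the search directions converge to $v$ in mean square and $x^k/k$ has an explicit limit. For affine problems this threshold for the search directions cannot be raised. For nonlinear constrained problems each of these two conclusions can fail, whichever admissible parameters are used.

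**Keywords** Inertial type algorithm · Projection and contraction algorithm · Variational inequality · Infeasibility detection · Minimal displacement vector

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\to H$ be monotone and $L$-Lipschitz continuous. We consider the problem of finding $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Its solution set is denoted by $SOL(C,f)$.

The projection and contraction method [2–4] moves a point $w$ to $w-\gamma\beta d$, where
$$y=P_C(w-\tau f(w)),\quad d=w-y-\tau(f(w)-f(y)),\quad\beta=\frac{\langle w-y,d\rangle}{\|d\|^2}.\tag{2}$$
Dong, Cho, Zhong and Rassias [1] applied this step at the extrapolated point $w^k=x^k+\alpha_k(x^k-x^{k-1})$. They proved weak convergence under the hypothesis $SOL(C,f)\ne\emptyset$, and they pointed out that monotonicity and Lipschitz continuity do not guarantee this hypothesis. It fails, for instance, for the optimality system of an infeasible linear program. We ask what their algorithm computes in that case.

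For a nonexpansive mapping $T:H\to H$ the answer is classical. Let $v_T$ be the vector of least norm in the closure of the range of $I-T$. Then
$$T^kx/k\to-v_T,\qquad\text{and, if $T$ is averaged,}\qquad T^kx-T^{k+1}x\to v_T.\tag{3}$$
The first limit is due to Pazy [5] and the second to Baillon, Bruck and Reich [6]. They underlie infeasibility detection by ADMM [7], Douglas–Rachford splitting [8] and the primal-dual hybrid gradient method [9]. Related results concern forward-backward splitting [10], optimal rates and Halpern's iteration [11], and graph splitting methods [12].

These works rely on nonexpansiveness, which the step (2) does not have in general. For a method of this projective type, Solodov and Svaiter [13] showed that the iterates are unbounded when there is no solution. We know of no earlier result that identifies the direction or the speed of escape for (2), with or without inertia.

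In this article, we assume $\tau L<1$, $0\le\alpha_k\le\alpha<1$, $\alpha_k\to\alpha$ and
$$0<\gamma<\gamma^*:=\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{4}$$
This is the familiar range for relaxed inertial iterations [14, 15], and it contains the range used in [1]. Let $v$ be the vector of least norm in the closure of the range of $\tau f+N_C$.

In Section 3 we show that the first limit in (3) holds, with $v$ in place of $v_T$, once $k$ is replaced by a weighted sum of the numbers $\beta_j$. In Section 4 we treat affine mappings and unconstrained problems under the stronger condition
$$\gamma(1+\tau^2L^2)<\gamma^*.\tag{5}$$
There the directions $d^k$ converge to $v$ in mean square and $x^k/k$ has an explicit limit. For affine problems in which $v$ belongs to the range, $d^k$ and $x^{k+1}-x^k$ converge in norm.

In Section 5 we show that these restrictions are real. If the inequality (5) is strictly reversed, $d^k$ can fail to converge on an affine problem. For nonlinear constrained problems, no admissible choice of parameters ensures the convergence of $d^k$ or of $x^k/k$.

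## 2 Preliminaries

We use the following notation:

(1) $F=\tau f$, $\nu=\tau L$ and $A=F+N_C$, where $N_C$ is the normal cone operator of $C$;

(2) $\to$ denotes strong convergence, and $q^k\to q$ *in mean square* means $\frac1N\sum_{k=1}^N\|q^k-q\|^2\to0$;

(3) $K$ and $\kappa$ denote positive constants that do not depend on the indices $k,N$ and may change from line to line.

The operator $A$ is maximal monotone and $A^{-1}(0)=SOL(C,f)$. Hence its graph is sequentially closed in the weak–strong topology, and $\overline{\operatorname{ran}}\,A$ is convex [16, Chapters 20–21].

**Definition 2.1** The vector $v$ is the projection of $0$ onto $\overline{\operatorname{ran}}\,A$.

The characterization of the projection gives
$$\langle a-v,v\rangle\ge0,\qquad\|a-v\|^2\le\|a\|^2-\|v\|^2,\qquad\forall a\in\operatorname{ran}A.\tag{6}$$

The next three lemmas are elementary or known, and we include proofs for completeness.

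**Lemma 2.1** *For all $y\in C$ and $t\ge0$, we have $y-tv\in C$ and $\langle Fy,v\rangle\ge\|v\|^2$.*

*Proof* By (6), $\langle Fy+n,v\rangle\ge\|v\|^2$ for all $y\in C$ and $n\in N_C(y)$. Taking $n=0$ gives the second claim, and scaling $n$ gives $\langle n,v\rangle\ge0$. Put $y'=P_C(y-tv)$ and $n=y-tv-y'\in N_C(y')$. Then $\|n\|^2=\langle n,y-y'\rangle-t\langle n,v\rangle\le0$, so $y-tv=y'\in C$. □

Thus a nonzero $v$ is a certificate of unsolvability: every $x^*\in C$ violates (1) at the feasible point $x=x^*-v$.

**Lemma 2.2** (cf. [17]) *Let $\inf_k\lambda_k>0$ and $z^1\in H$, and define*
$$z^{k+1}=(I+\lambda_kA)^{-1}z^k,\qquad a^k=(z^k-z^{k+1})/\lambda_k\in Az^{k+1}.$$
*Then $a^k\to v$. If $v\in Az^1$, then $a^k=v$ for all $k$.*

*Proof* If $a\in Az^k$, monotonicity gives $\langle a^k-a,a^k\rangle\le0$, so $\|a^k\|\le\|a\|$. Hence $\|a^k\|$ is nonincreasing, and the last claim follows from (6).

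Let $a\in Az$ be arbitrary, and generate $\tilde z^k,\tilde a^k$ in the same way from $\tilde z^1=z$. Resolvents are firmly nonexpansive, so
$$\|z^{k+1}-\tilde z^{k+1}\|^2+\lambda_k^2\|a^k-\tilde a^k\|^2\le\|z^k-\tilde z^k\|^2.$$
Therefore $\lim\|a^k\|=\lim\|\tilde a^k\|\le\|a\|$. It follows that $\lim\|a^k\|\le\|v\|$, and (6) gives $a^k\to v$. □

**Lemma 2.3** *Let $0<\nu<1$, $\|r\|\le\nu\|e\|$, $\langle r,e\rangle\ge0$ and $d=e-r$. Then*
$$(1-\nu)\|e\|\le\|d\|,\qquad\frac{\|d\|^2}{1+\nu^2}\le\langle e,d\rangle\le\frac{\|d\|^2}{1-\nu}.$$

*Proof* The first inequality is the triangle inequality, and it implies the last one. For the middle one,
$$(1+\nu^2)\langle e,d\rangle-\|d\|^2=\nu^2\|e\|^2-\|r\|^2+(1-\nu^2)\langle r,e\rangle\ge0.\qquad\square$$

## 3 The inertial projection and contraction algorithm without solutions

We first recall the algorithm of [1] in the notation of Section 2.

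**Algorithm 3.1** *Given $x^0,x^1\in H$, compute for $k\ge1$*
$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ y^k=P_C(w^k-Fw^k),\qquad e^k=w^k-y^k,\\ d^k=e^k-(Fw^k-Fy^k),\qquad\beta_k=\langle e^k,d^k\rangle/\|d^k\|^2,\\ x^{k+1}=w^k-\gamma\beta_kd^k.\end{cases}\tag{7}$$

We analyze it under the following conditions.

**Condition 3.1** The set $SOL(C,f)$ is empty.

**Condition 3.2** The mapping $f:H\to H$ is monotone and $L$-Lipschitz continuous.

**Condition 3.3** We have $0<\nu<1$, $0\le\alpha_k\le\alpha<1$, $\alpha_k\to\alpha$ and $0<\gamma<\gamma^*$.

**Remark 3.1** The parameters allowed in [1] satisfy Condition 3.3. Put $\mu=\gamma/2$ and $q=\alpha+\delta\mu$, where $\delta$ is the constant in [1, (11)]. That condition implies $q(\alpha(1+\alpha)+\alpha\delta)<\delta(1-\mu)$, whence
$$\alpha(1+\alpha)<\frac{1-\mu}{\mu}(q-\alpha)\Big(\frac1q-\alpha\Big)\le\frac{1-\mu}{\mu}(1-\alpha)^2.$$
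This is (4), because $2/\gamma^*=1+\alpha(1+\alpha)/(1-\alpha)^2$. Since $\gamma^*$ decreases in $\alpha$, the bound $\alpha$ in [1] may be replaced by the limit of the nondecreasing sequence $\{\alpha_k\}$.

The definition of $y^k$ gives $d^k\in Ay^k$. By Condition 3.1, $d^k\neq0$, so the algorithm never stops. Lemma 2.3 gives
$$\|e^k\|\le\frac{\|d^k\|}{1-\nu},\qquad\frac1{1+\nu^2}\le\beta_k\le\frac1{1-\nu}.\tag{8}$$

Following the treatment of inertia in [14], set $\theta_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j$. Then $\theta_k=\alpha_k(1+\theta_{k+1})$, $\theta_k\le\alpha/(1-\alpha)$ and $\theta_k\to\alpha/(1-\alpha)$. Define
$$\lambda_k=(1+\theta_{k+1})\gamma\beta_k,\qquad t_k=\sum_{j<k}\lambda_j.\tag{9}$$
The numbers $\lambda_k$ lie between two positive constants, and $t_k\sim\frac{\gamma}{1-\alpha}\sum_{j<k}\beta_j$. For $u^k=x^k-x^{k-1}$ and $p^k=x^k+\theta_ku^k$, the iteration (7) gives
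$$u^{k+1}=\alpha_ku^k-\gamma\beta_kd^k,\qquad p^{k+1}=p^k-\lambda_kd^k,\qquad p^k=y^k+e^k+\alpha_k\theta_{k+1}u^k.\tag{10}$$

With no solution to serve as a reference point, we compare $p^k$ with the proximal sequence $z^k$ of Lemma 2.2, run with the steps (9). For comparisons of this kind between other schemes, see [18].

**Lemma 3.1** *Fix $\bar e\in H$, and put*
$$\Delta^k=p^k-z^k-\bar e,\qquad g^k=d^k-a^k,\qquad\pi_k=\langle g^k,y^k-z^{k+1}\rangle.$$
*Then $\pi_k\ge0$ and*
$$\|\Delta^{k+1}\|^2-\|\Delta^k\|^2+2\lambda_k\pi_k=\lambda_k^2\|g^k\|^2-2\lambda_k\langle g^k,e^k-\bar e+\alpha_k\theta_{k+1}u^k-\lambda_ka^k\rangle.\tag{11}$$

*Proof* Monotonicity of $A$ gives $\pi_k\ge0$. By (10) and $z^k=z^{k+1}+\lambda_ka^k$, we have $\Delta^{k+1}=\Delta^k-\lambda_kg^k$ and
$$\Delta^k=(y^k-z^{k+1})+e^k-\bar e+\alpha_k\theta_{k+1}u^k-\lambda_ka^k.$$
Expanding $\|\Delta^{k+1}\|^2$ proves (11). □

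The next lemma controls the inertial term. It will be used twice, with different values of $\rho$.

**Lemma 3.2** *Let $0<\rho<\gamma^*$ and $q^{k+1}=\alpha_kq^k-b^k$, and put*
$$G_k=(1+\theta_{k+1})\Big[\Big(\frac2\rho-1-\theta_{k+1}\Big)\|b^k\|^2+2\alpha_k\theta_{k+1}\langle b^k,q^k\rangle\Big].$$
*Then $\sum_{k\le N}G_k\ge\kappa\sum_{k\le N}(\|b^k\|^2+\|q^k\|^2)-K$ for all $N$.*

*Proof* By convexity, $\|q^{k+1}\|^2\le\alpha\|q^k\|^2+\|b^k\|^2/(1-\alpha)$. Summation gives
$$(1-\alpha)^2\sum_{k\le N}\|q^k\|^2\le\sum_{k\le N}\|b^k\|^2+K.\tag{12}$$
Since $2|\langle b,q\rangle|\le\|b\|^2/(1-\alpha)+(1-\alpha)\|q\|^2$, we obtain
$$\sum_{k\le N}2|\langle b^k,q^k\rangle|\le\frac2{1-\alpha}\sum_{k\le N}\|b^k\|^2+K.$$
Also $(1+\theta_{k+1})\alpha_k\theta_{k+1}\le\alpha^2/(1-\alpha)^2$. Hence
$$\sum_{k\le N}G_k\ge\sum_{k\le N}\Big[\frac{2(1+\theta_{k+1})}\rho-\frac1{(1-\alpha)^2}-\frac{2\alpha^2}{(1-\alpha)^3}\Big]\|b^k\|^2-K.$$
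The bracket tends to $\frac2{1-\alpha}\big(\frac1\rho-\frac1{\gamma^*}\big)>0$. Absorb finitely many terms into $K$ and use (12). □

**Theorem 3.1** *Under Conditions 3.1–3.3, every sequence generated by (7) has the following properties.*

(i) *We have*
$$\frac{x^k}{t_k}\to-v,\qquad\frac{\sum_{k\le N}\beta_kd^k}{\sum_{k\le N}\beta_k}\to v.$$
*If $v\in\operatorname{ran}A$, then $\|x^k+t_kv\|=O(\sqrt k)$.*

(ii) *If $v\ne0$, then $x^k/\|x^k\|\to-v/\|v\|$ and*
$$\frac{\gamma\|v\|}{(1-\alpha)(1+\nu^2)}\le\liminf_{k\to\infty}\frac{\|x^k\|}k\le\limsup_{k\to\infty}\frac{\|x^k\|}k\le\frac{\gamma\|v\|}{(1-\alpha)(1-\nu)}.$$

(iii) *If $v=0$, then $d^k\to0$ in mean square and $x^k/k\to0$, but $\{x^k\}$ is unbounded.*

*Proof* Take $\bar e=0$ in (11), and separate the terms containing $a^k$. Let $G_k$ be as in Lemma 3.2 with $\rho=\gamma$, $b^k=\gamma\beta_kd^k$ and $q^k=u^k$. Since $\langle d^k,e^k\rangle=\beta_k\|d^k\|^2$, the right side of (11) is at most
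$$-G_k+K\|a^k\|(\|d^k\|+\|u^k\|+\|a^k\|).$$
Summation, Lemma 3.2 and Young's inequality yield
$$\|p^{N+1}-z^{N+1}\|^2+\kappa\sum_{k\le N}(\|d^k\|^2+\|u^k\|^2)\le K+K\sum_{k\le N}\|a^k\|^2.\tag{13}$$
Put $W_k=1+\|d^k\|+\|u^k\|$. The sequence $\{a^k\}$ is bounded, so (13), (10) and (8) give
$$\sum_{k\le N}W_k^2=O(N),\qquad W_k+\|p^k-z^k\|+\|x^k-z^k\|+\|w^k-z^k\|+\|y^k-z^k\|=O(\sqrt k).\tag{14}$$

(i) We have $z^k=z^1-\sum_{j<k}\lambda_ja^j$ and $a^j\to v$, so $z^k/t_k\to-v$. By (14), the sequences $x^k,p^k,w^k,y^k$, divided by $t_k$, have the same limit. In particular,
$$\frac1{t_{N+1}}\sum_{k\le N}\lambda_kd^k=\frac{p^1-p^{N+1}}{t_{N+1}}\to v.$$
The weights $\lambda_k$ may be replaced by $\beta_k$, because $\lambda_k/\beta_k$ has a positive limit and $\sum_{k\le N}\|d^k\|=O(N)$.

If $v\in\operatorname{ran}A$, choose $z^1$ with $v\in Az^1$. Then $z^k=z^1-t_kv$ by Lemma 2.2, and (14) gives the stated rate.

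(ii) This follows from (i), (8) and (9).

(iii) The right side of (13) is now $o(N)$, which gives the mean square convergence. Part (i) gives $x^k/k\to0$. If $\{x^k\}$ were bounded, then so would be $\{y^k\}$. Along some subsequence we would have $d^k\to0$ and $y^k$ converging weakly to a point $y$. Since $d^k\in Ay^k$, this would give $0\in Ay$, contrary to Condition 3.1. □

**Remark 3.2** The proof uses the form of $A$ only through $d^k\in Ay^k$ and (8). It therefore applies to any maximal monotone $A$ without zeros and any pairs $d^k\in Ay^k$ with $\|e^k-d^k\|\le\nu\|e^k\|$, after replacing $1+\nu^2$ by $1+\nu$. This includes inertial hybrid projection-proximal steps of the type studied in [19], with a constant proximal parameter.

## 4 Affine and unconstrained problems and their convergence analysis

We now ask when $d^k$ itself approaches $v$. The case $v=0$ is covered by Theorem 3.1(iii), so we add the following hypothesis.

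**Condition 4.1** We have $v\ne0$, and one of the following holds:

(A) $F$ is affine, with linear part $M$;

(B) $C=H$.

In case (A), put $Q=(I-M)^{-1}$ and $\bar e=Qv$. In case (B), put $\bar e=v$. In both cases, define
$$\bar\beta=\frac{\langle\bar e,v\rangle}{\|v\|^2},\qquad\hat d^k=d^k-v,\qquad\hat e^k=e^k-\bar e,\qquad h_k=\langle\hat d^k,v\rangle\ge0.$$

The difficulty is that $\beta_k$ is computed from $(e^k,d^k)$, whereas the error is governed by $(\hat e^k,\hat d^k)$. Lemma 4.2 shows that this mismatch costs at most the factor $1+\nu^2$, up to terms that are small on average.

**Lemma 4.1** *If $c^k\in Aq^k$ and $q^k/t_k\to-v$, then*
$$0\le\langle c^k-v,v\rangle=o(1)(1+\|c^k\|).$$
*In particular, $h_k=o(1)W_k$.*

*Proof* For any $a\in Az$, monotonicity gives
$$0\le\langle c^k-a,(q^k-z)/t_k\rangle=-\langle c^k-a,v\rangle+o(1)\|c^k-a\|.$$
Hence $\limsup_k\langle c^k-v,v\rangle/(1+\|c^k\|)\le\|a-v\|\|v\|$, and the right side can be made arbitrarily small. The last claim is the case $(q^k,c^k)=(y^k,d^k)$. □

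**Lemma 4.2** *Under Conditions 3.1–3.3 and 4.1, we have $1/(1+\nu^2)\le\bar\beta\le1$ and*
$$\langle\hat d^k,\hat e^k\rangle\ge\frac{\beta_k}{1+\nu^2}\|\hat d^k\|^2-\varepsilon_k,\qquad(1-\nu)\|\hat e^k\|\le\|\hat d^k\|+\|r^k\|,\tag{15}$$
*where $\varepsilon_k\ge0$, $\sum_{k\le N}\varepsilon_k=o(N)$ and $r^k\to0$ in mean square. In case (A), one may take $\varepsilon_k=Kh_kW_k$ and $r^k=0$.*

*Proof* Write $c=1/(1+\nu^2)$.

*Case (A).* Here $e^k=Qd^k$ and $\hat e^k=Q\hat d^k$. Lemma 2.3 gives $\|Q\|\le1/(1-\nu)$ and $\langle\xi,Q\xi\rangle\ge c\|\xi\|^2$ for all $\xi\in H$.

We first show that $\bar\beta\le1$. For $y\in C$, Lemma 2.1 gives $\langle F(y-tv),v\rangle\ge\|v\|^2$ for all $t\ge0$, so $\langle Mv,v\rangle\le0$. Since $M+M^*$ is positive semidefinite, $\langle Mv,v\rangle=0$ and $M^*v=-Mv$. The vector $r=\bar e-v$ satisfies $r=Mv+Mr$. Therefore
$$\langle v,r\rangle=\langle v,Mr\rangle=-\langle Mv,r\rangle=-\langle r-Mr,r\rangle\le-(1-\nu)\|r\|^2\le0,$$
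which is the claim.

Let $\xi=\hat d^k-h_kv/\|v\|^2$, so that $\xi\perp v$. Suppose $\xi\ne0$, and put $q=\langle\xi,Q\xi\rangle/\|\xi\|^2\ge c$. On the plane spanned by $v$ and $\xi$, the quadratic form $\langle\cdot,Q\,\cdot\rangle$ has trace $\bar\beta+q\le1+q$, and its smaller eigenvalue is at least $c$. Its larger eigenvalue is therefore at most $1+q-c\le q/c$.

The vector $d^k$ lies in this plane, and $\beta_k$ is its Rayleigh quotient. Hence
$$\langle\xi,Q\xi\rangle\ge c\beta_k\|\xi\|^2,$$
which also holds if $\xi=0$. Replacing $\xi$ by $\hat d^k$ changes each side by at most $Kh_k\|\hat d^k\|\le Kh_kW_k$. This proves (15). Finally, $\sum_{k\le N}h_kW_k=o(N)$ by Lemma 4.1 and (14).

*Case (B).* Here $\bar\beta=1$, $e^k=Fw^k$ and $d^k=Fy^k$. Put
$$\ell_k=\langle\hat e^k,v\rangle,\qquad r^k=F(w^k-v)-Fw^k.$$
Lemma 4.1, applied to $(w^k,e^k)$, gives $0\le\ell_k=o(1)W_k$. For every $\xi\in H$, monotonicity, Lipschitz continuity and (6) give
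$$0\le\langle F(w^k-v+\xi)-Fw^k,\xi-v\rangle\le\langle r^k,\xi\rangle+\nu\|\xi\|^2+\ell_k.$$
The choice $\xi=-r^k/(2\nu)$ yields $\|r^k\|^2\le4\nu\ell_k$. Thus $r^k\to0$ in mean square.

Next, $(w^k-v)-y^k=\hat e^k$ and $\hat e^k-(F(w^k-v)-Fy^k)=\hat d^k-r^k$. Lemma 2.3 gives the second inequality in (15), and also $\langle\hat e^k,\hat d^k-r^k\rangle\ge c\|\hat d^k-r^k\|^2$. Consequently,
$$\langle\hat e^k,\hat d^k\rangle\ge c\|\hat d^k\|^2-KW_k\|r^k\|.$$
This is sufficient when $\beta_k\le1$. When $\beta_k>1$, the definition of $\beta_k$ gives
$$\langle\hat e^k,\hat d^k\rangle=\beta_k(\|v\|^2+2h_k+\|\hat d^k\|^2)-\|v\|^2-h_k-\ell_k\ge\beta_k\|\hat d^k\|^2-\ell_k.$$
So we may take $\varepsilon_k=KW_k\|r^k\|+\ell_k$. Its partial sums are $o(N)$ by (14) and the Cauchy–Schwarz inequality. □

**Theorem 4.1** *Suppose that Conditions 3.1–3.3 and 4.1 hold and that $\gamma(1+\nu^2)<\gamma^*$.*

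(i) *We have $d^k\to v$ in mean square and*
$$\frac{x^k}k\to-\frac{\gamma\bar\beta}{1-\alpha}\,v.$$

(ii) *In case (A), if $v\in\operatorname{ran}A$, then*
$$\sum_{k=1}^\infty\|d^k-v\|^2<\infty,\qquad\sup_k\|x^k+t_kv\|<\infty,\qquad x^{k+1}-x^k\to-\frac{\gamma\bar\beta}{1-\alpha}\,v.$$

*Proof* Define the bounded sequence $s_1=0$, $s_{k+1}=\alpha_ks_k+\gamma\beta_k$, and put $\hat u^k=u^k+s_kv$. By (10),
$$\hat u^{k+1}=\alpha_k\hat u^k-\gamma\beta_k\hat d^k.$$
Use (11) with the vector $\bar e$ of this section. On its right side, replacing $a^k$ by $v$ causes an error of at most $K\|a^k-v\|W_k$. The multiples of $v$ in the second factor of the inner product then contribute at most $Kh_k$. So the right side is at most
$$\lambda_k^2\|\hat d^k\|^2-2\lambda_k\langle\hat d^k,\hat e^k+\alpha_k\theta_{k+1}\hat u^k\rangle+Kh_k+K\|a^k-v\|W_k.$$
By (15), the first two terms are at most $-G_k+K\varepsilon_k$, where $G_k$ is formed with
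$$\rho=\gamma(1+\nu^2),\qquad b^k=\gamma\beta_k\hat d^k,\qquad q^k=\hat u^k.$$
Since $\rho<\gamma^*$, Lemma 3.2 gives
$$\|\Delta^{N+1}\|^2+\kappa\sum_{k\le N}\|\hat d^k\|^2+2\sum_{k\le N}\lambda_k\pi_k\le K+K\sum_{k\le N}\big(h_k+\varepsilon_k+\|a^k-v\|W_k\big).\tag{16}$$

(i) The right side of (16) is $o(N)$ by (14) and Lemmas 2.2, 4.1 and 4.2. Hence $\hat d^k\to0$ in mean square, and by (15) the same holds for $\hat e^k$.

The function $(e,d)\mapsto\langle e,d\rangle/\|d\|^2$ is Lipschitz near $(\bar e,v)$, and $\{\beta_k\}$ is bounded. Thus
$$|\beta_k-\bar\beta|\le K(\|\hat e^k\|+\|\hat d^k\|).\tag{17}$$
It follows that $t_k/k\to\gamma\bar\beta/(1-\alpha)$, and Theorem 3.1(i) gives the limit of $x^k/k$.

(ii) Choose $z^1$ with $v\in Az^1$. Then $a^k=v$ and $z^k=z^1-t_kv$. Monotonicity, applied at the fixed point of reference $z^1$, improves the bound $\pi_k\geq0$ to
$$\pi_k=\langle\hat d^k,y^k-z^1\rangle+t_{k+1}h_k\ge\kappa kh_k.$$
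On the other hand, $h_k+\varepsilon_k\le Kh_kW_k\le K\sqrt k\,h_k$ by (14). All but finitely many terms on the right of (16) are therefore absorbed by the sum of the $\lambda_k\pi_k$. Thus $\sum_k\|\hat d^k\|^2<\infty$ and $\{\Delta^k\}$ is bounded.

By (17), $\beta_kd^k\to\bar\beta v$, so the first recursion in (10) gives the limit of $u^k$. Finally, $x^k+t_kv=\Delta^k+z^1+\bar e-\theta_ku^k$ is bounded. □

**Remark 4.1** (1) If $H=\mathbb R^n$, $f$ is affine and $C$ is polyhedral, the graph of $A$ is a finite union of polyhedra [20]. Hence $\operatorname{ran}A$ is closed, and Condition 3.1 forces $0\ne v\in\operatorname{ran}A$. Under Condition 3.3 and (5), Theorem 4.1(ii) therefore covers every unsolvable monotone linear complementarity problem, including those arising from linear and convex quadratic programming.

(2) The factor $\bar\beta$ can be smaller than one. For $F(s,n)=(1-\nu n,\nu s)$ and $C=\mathbb R\times\{0\}$, we have $v=(1,0)$ and $\beta_k\equiv1/(1+\nu^2)$. This example attains the lower bound in Theorem 3.1(ii).

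## 5 Counterexamples

This section shows that neither (5) nor the alternative in Condition 4.1 can be dropped from Theorem 4.1.

**Theorem 5.1** *Fix any $\tau,L,\{\alpha_k\},\gamma$ satisfying Condition 3.3. There are problems satisfying Conditions 3.1 and 3.2, with $v\ne0$, that have the following properties.*

(i) *Provided $\gamma(1+\nu^2)>\gamma^*$: $H=\mathbb R^5$, $C$ is a subspace, $f$ is affine, $v\in\operatorname{ran}A$, and for some $x^0=x^1$ the sequence $d^k$ does not converge to $v$, even in mean square.*

(ii) *$H=\mathbb R^2$, $C$ is a line, $f$ is smooth, and for all $x^0,x^1$ the cluster points of $x^k/k$ fill a nondegenerate segment.*

(iii) *$H=\mathbb R^4$, $C$ is a hyperplane, $v\in\operatorname{ran}A$, and for some $x^0=x^1$ the sequence $d^k$ does not converge to $v$, even in mean square.*

The three parts are proved in Examples 5.1–5.3, where we specify $F=\tau f$ and identify $\mathbb C$ with $\mathbb R^2$. Plane rotations are a standard test for inertial iterations; see, for example, [21]. We need a version of that test with variable coefficients.

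**Lemma 5.1** *For each $\omega\in(0,1/\gamma^*)$ there is $\delta_0>0$ with the following property. Suppose that $c_0=c_1\in\mathbb C\setminus\{0\}$, $|m_k|\le\delta_0$ and*
$$c_{k+1}=(1-m_k)\big(c_k+\alpha_k(c_k-c_{k-1})\big).\tag{18}$$
*If $m_k\to m\ne0$ in mean square and $0\le\operatorname{Re}m\le\omega|m|^2$, then $|c_k|$ grows exponentially.*

*Proof* The ratios $\zeta_k=1-c_{k-1}/c_k$ satisfy $\zeta_1=0$ and
$$\zeta_{k+1}=\Phi(\zeta_k,m_k,\alpha_k),\qquad\Phi(\zeta,m,a)=1-\frac1{(1-m)(1+a\zeta)}.$$
Choose a small disc about $0$, and then a small $\delta_0$. For $|m|\le\delta_0$ and $0\le a\le\alpha$, the map $\Phi(\cdot,m,a)$ then sends the disc into itself and has Lipschitz constant at most $q=(1+\alpha)/2$ there. In particular, no $c_k$ vanishes.

Let $\zeta=O(|m|)$ be the fixed point of $\Phi(\cdot,m,\alpha)$ in the disc. We have
$$|\zeta_{k+1}-\zeta|\le q|\zeta_k-\zeta|+K(|m_k-m|+|\alpha_k-\alpha|).$$
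Thus $\frac1N\sum_{k\le N}|\zeta_k-\zeta|\to0$, and so $\frac1N\log|c_N|\to-\log|1-\zeta|$. The equation $(1-\zeta)(1+\alpha\zeta)=1/(1-m)$ gives
$$\zeta=-\frac{m+m^2}{1-\alpha}-\frac{\alpha m^2}{(1-\alpha)^3}+O(|m|^3).$$
Since $\operatorname{Re}(m^2)=-|m|^2+O(|m|^4)$, we obtain
$$|1-\zeta|^2=1+\frac2{1-\alpha}\Big(\operatorname{Re}m-\frac{|m|^2}{\gamma^*}\Big)+O(|m|^3).$$
This is less than one if $\delta_0$ is small enough. □

**Example 5.1** Assume $\gamma(1+\nu^2)>\gamma^*$. For small $\delta>0$, put $b=\sqrt{\nu^2-\nu\delta}$ and
$$H=\mathbb R\times\mathbb C^2,\qquad C=\mathbb R\times\mathbb C\times\{0\},\qquad F(s,\xi_1,\xi_2)=(1,\ i\delta\xi_1-b\xi_2,\ b\xi_1).$$
The linear part of $F$ is skew. On $\mathbb C^2$ its eigenvalues are $i\nu$ and $i(\delta-\nu)$, so its norm is $\nu$. Also $\operatorname{ran}A=\{1\}\times\mathbb C^2$, so $v=(1,0,0)$ and $\bar\beta=1$.

At $w=(s,\xi)$, formula (2) gives $d=(1,D\xi)$, where
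$$D=\begin{pmatrix}i\delta+\delta^2&i\delta b\\-i\delta b&1+b^2\end{pmatrix}.$$
The characteristic equation is $(i\delta+\delta^2-\mu)(1+b^2-\mu)=\delta^2b^2$. It has a root
$$\mu=i\delta+\frac{\delta^2}{1+\nu^2}+O(\delta^3).$$
Let $\xi$ be a corresponding eigenvector, and start at $x^0=x^1=(0,\xi)$. The $\mathbb C^2$-component of $x^k$ is then $c_k\xi$, where $c_k$ satisfies (18) with $m_k=\gamma\beta_k\mu=O(\delta)$.

Suppose that $d^k\to v$ in mean square. Since $e^k=Qd^k$, the estimate (17) gives $m_k\to m=\gamma\mu$ in mean square. As $\delta\to0$,
$$\frac{\operatorname{Re}m}{|m|^2}\to\frac1{\gamma(1+\nu^2)}<\frac1{\gamma^*}.$$
For small $\delta$, Lemma 5.1 therefore makes $\|x^k\|$ grow exponentially, contrary to Theorem 3.1. This proves (i). □

**Example 5.2** Let $H=\mathbb R^2$ and $C=\mathbb R\times\{0\}$. Put
$$\phi(s)=\frac\pi2-\arctan s,\qquad\vartheta(s)=\sin\log\log(3+s^2),$$
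and, for small $\delta>0$, define
$$F(s,n)=\big(-1-\delta n-\delta\phi(s),\ \ \delta s+2\delta n+\delta\vartheta(s)\sin n\big).$$
The Jacobian of $F$ is
$$\delta\begin{pmatrix}(1+s^2)^{-1}&-1\\1+\vartheta'(s)\sin n&2+\vartheta(s)\cos n\end{pmatrix}.$$
Since $|\vartheta'(s)|\le\min\{1,2/\sqrt{1+s^2}\}$, its symmetric part is positive semidefinite and its norm is at most $4\delta$. Take $4\delta\le\nu$. Then Condition 3.2 holds, and Lemma 2.3 gives $\beta_k=1+O(\delta)$. The range of $A$ is $(-1-\delta\pi,-1)\times\mathbb R$, so $v=(-1,0)$.

Write $w^k=(\sigma_k,\eta_k)$. By the proof of Theorem 3.1, both $\sigma_k$ and the first coordinate of $y^k$ are asymptotic to $t_k$. From (7),
$$\begin{aligned}e^k&=\big(-1-\delta\eta_k+o(1),\ \eta_k\big),\\ d^k&=\big(-1+o(1),\ R(\eta_k,\vartheta(\sigma_k))+o(1)\big),\end{aligned}\tag{19}$$
where $R(\eta,a)=(1-\delta)^2\eta-\delta a\sin\eta+\delta$. For $|a|\le1$ we have $\partial_\eta R=1+O(\delta)$. Hence $R(\cdot,a)$ has a unique zero $\eta^*(a)$. It lies in $(-1,0)$, and it is a smooth, strictly decreasing function of $a$.

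The first coordinate of $d^k$ is bounded, so (10) shows that $\sigma_k$ has bounded increments. Since $\vartheta'(s)\to0$ as $s\to\infty$, the increments of $\eta_k^*=\eta^*(\vartheta(\sigma_k))$ tend to zero. Let $\xi_k$ be the second coordinate of $x^k$ minus $\eta_k^*$. The mean value theorem and (19) give
$$\xi_{k+1}=(1-\gamma+O(\delta))\big(\xi_k+\alpha_k(\xi_k-\xi_{k-1})\big)+o(1),\tag{20}$$
with $O(\delta)$ uniform in $k$.

Both roots of $z^2-(1-\gamma)((1+\alpha)z-\alpha)$ lie in the open unit disc, because $0<\gamma<\gamma^*\le2(1+\alpha)/(1+2\alpha)$. The companion matrix is therefore a strict contraction in some norm. For small $\delta$ and large $k$, the matrices in (20) are uniform strict contractions in the same norm. Hence $\xi_k\to0$, and (19) gives
$$\beta_k=1+\delta\eta^*(\vartheta(\sigma_k))+o(1).$$

For large $k$, the ratio $\sigma_k/k$ lies between two positive constants. Thus $\vartheta(\sigma_k)-\vartheta(N)\to0$ uniformly for $N/\log N\le k\le N$. Theorem 3.1(i) now yields
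$$\frac{x^N}N=\frac\gamma{1-\alpha}\big(1+\delta\eta^*(\vartheta(N)),\ 0\big)+o(1).$$
Every point of $[-1,1]$ is a cluster point of $\{\vartheta(N)\}$. This proves (ii). □

**Example 5.3** Let $H=\mathbb R^2\times\mathbb C$ and $C=\mathbb R\times\{0\}\times\mathbb C$, and let $\delta>0$ be small. Let $B$ be the closed disc in $\mathbb C$ with centre $0$ and radius $\delta^3$. Put
$$\chi(n)=\min\{1,|n|/\delta\},\qquad\Sigma=\Big(\frac{1+i}{2\delta}I+N_B\Big)^{-1}.$$
The operator in parentheses is maximal monotone and strongly monotone with modulus $1/(2\delta)$. Hence $\Sigma:\mathbb C\to B$ is monotone and $2\delta$-Lipschitz, and $\Sigma(c)=(1-i)\delta c$ near $0$. Define
$$F(s,n,c)=\big(-1-\delta n,\ \ \delta s+\delta n,\ \ (\delta^3+i\delta)c+\chi(n)\Sigma(c)\big).$$
This mapping is $5\delta$-Lipschitz, and we take $5\delta\le\nu$. It is monotone, because
$$\langle Fx-Fx',x-x'\rangle\ge\delta|n-n'|^2+\delta^3|c-c'|^2-\delta^2|n-n'||c-c'|\ge0.$$
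Moreover, $\operatorname{ran}A=\{-1\}\times\mathbb R\times\mathbb C$, so $v=(-1,0,0)\in\operatorname{ran}A$.

Write $w^k=(\sigma_k,\eta_k,\psi_k)$ and $j_k=(\delta^3+i\delta)\psi_k+\chi(\eta_k)\Sigma(\psi_k)$, so that $|j_k|\le4\delta|\psi_k|$. From (7),
$$\begin{aligned}e^k&=(-1-\delta\eta_k,\ \eta_k,\ j_k),\\ d^k&=\big(-1,\ (1-\delta+\delta^2)\eta_k+\delta,\ (\delta^3+i\delta)(\psi_k-j_k)\big).\end{aligned}\tag{21}$$
The last coordinate of $d^k$ can be written as $\mu_k\psi_k$ with $\mu_k=O(\delta)$. Start at $x^0=x^1=(0,0,1)$. The last coordinate $c_k$ of $x^k$ then satisfies (18) with $m_k=\gamma\beta_k\mu_k=O(\delta)$.

Suppose that $d^k\to v$ in mean square. By (21), $(\eta_k,\psi_k)\to(\eta^*,0)$ in mean square, where $\eta^*=-\delta/(1-\delta+\delta^2)<-\delta$. Near $(\eta^*,0)$ we have $\chi=1$, so $j_k=(\delta+\delta^3)\psi_k$ there. Also $\beta_k$ is a continuous function of $(\eta_k,\psi_k)$, with value $1+\delta\eta^*$ at that point. Since $\{m_k\}$ is bounded, it converges in mean square to
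$$m=\gamma(1+\delta\eta^*)(1-\delta-\delta^3)(\delta^3+i\delta).$$
Here $0\le\operatorname{Re}m/|m|^2=O(\delta)$. For small $\delta$, Lemma 5.1 again gives exponential growth, contrary to Theorem 3.1. This proves (iii) and completes the proof of Theorem 5.1. □

**Remark 5.1** (1) In Example 5.3, the point $w^k$ cannot approach $C$ while $d^k$ approaches $v$. The predictor $Fw^k$ is then evaluated where the rotation has been switched off, so it no longer anticipates the rotation on $C$. When a solution exists, $\|w^k-y^k\|\to0$ and this persistent offset does not occur.

(2) Condition (5) matters for commonly used parameters. The experiments in [1] run the method without inertia with $\gamma=1.5$. The choice $\tau L=1/2$ made there satisfies (5), whereas $\tau L=1/1.05$ falls under Theorem 5.1(i).

## 6 Conclusions

The inertial projection and contraction algorithm remains informative on an unsolvable monotone Lipschitz variational inequality. Throughout the range (4), a weighted average of its directions converges to the least-norm vector $v$. When $v\ne0$, its direction of escape certifies unsolvability. Convergence of the directions in mean square and of $x^k/k$ holds for affine or unconstrained problems under (5). For nonlinear constrained problems, both can fail for every admissible choice of parameters.

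We have not settled the case of equality in (5), or whether $d^k$ converges in norm in Theorem 4.1 outside the setting of part (ii). When $v=0$, we have proved that the iterates are unbounded, but not that $\|x^k\|\to\infty$.

## References

1. Dong, Q.L., Cho, Y.J., Zhong, L.L., Rassias, Th.M.: Inertial projection and contraction algorithms for variational inequalities. J. Glob. Optim. **70**, 687–704 (2018)
2. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
3. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
4. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
5. Pazy, A.: Asymptotic behavior of contractions in Hilbert space. Israel J. Math. **9**, 235–240 (1971)
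6. Baillon, J.B., Bruck, R.E., Reich, S.: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J. Math. **4**, 1–9 (1978)
7. Banjac, G., Goulart, P., Stellato, B., Boyd, S.: Infeasibility detection in the alternating direction method of multipliers for convex optimization. J. Optim. Theory Appl. **183**, 490–519 (2019)
8. Liu, Y., Ryu, E.K., Yin, W.: A new use of Douglas–Rachford splitting for identifying infeasible, unbounded, and pathological conic programs. Math. Program. **177**, 225–253 (2019)
9. Applegate, D., Díaz, M., Lu, H., Lubin, M.: Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. SIAM J. Optim. **34**, 459–484 (2024)
10. Moursi, W.M.: The forward–backward algorithm and the normal problem. J. Optim. Theory Appl. **176**, 605–624 (2018)
11. Park, J., Ryu, E.K.: Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In: Proceedings of the 40th International Conference on Machine Learning (2023)
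12. Campoy, R., López-Pastor, C., Torregrosa-Belén, D.: Graph splitting algorithms for inconsistent feasibility problems (2026). arXiv:2611.02825
13. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
14. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
15. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations (2022). arXiv:2210.03791
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
17. Reich, S.: On infinite products of resolvents. Atti Accad. Naz. Lincei Rend. **63**, 338–340 (1977)
18. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
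19. Alvarez, F.: Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space. SIAM J. Optim. **14**, 773–782 (2004)
20. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
21. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation (2024). arXiv:2401.16870
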